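\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,dsfont}
\usepackage{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Pdata}{p_{\mathsf{data}}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\ejac}{\varepsilon_{\mathsf{Jacobi}}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\hE}{\widehat{\mathsf{E}}}
\newcommand{\pc}{\mathsf{p}}

\title{How Many Refinement Rounds Can More Nodes Replace?\\
A Square-Root Law for Parallel Diffusion Sampling}
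\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A higher-order diffusion sampler evaluates the score at $K$ nodes at once and refines its estimates over a sequence of rounds. We ask how many rounds can be saved by raising $K$, and we answer this for all score-based samplers. For data in a ball of radius $\sqrt d$ in $\mathbb{R}^d$, and for $K$ between a fixed polynomial and an exponential in $d$, the worst-case number of rounds is of order
$$\sqrt{d/\log K},$$
up to factors logarithmic in the dimension, the score accuracy and the early-stopping time. For polynomial $K$, this raises the best known lower bound from $\widetilde\Omega(d^{1/3})$ to the optimal $\widetilde\Omega(\sqrt d)$. The lower bound holds even when the score estimates are smooth and both their values and their Jacobians have polynomially small mean squared error. The hard distribution is uniform on the cliques of a random multipartite graph. We show that its score can be estimated from a small part of the graph, and that each round enlarges the cliques known to the sampler by only logarithmically many vertices.
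\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model generates a sample by calling a learned score function many times. Calls that do not depend on one another can run simultaneously. Given enough processors, the time needed for one sample is therefore set by the longest chain of calls in which each waits for the previous one. This paper determines how long that chain must be.

\subsection{Nodes and refinement rounds}

Our starting point is the sampler HEROISM of \citet{li2025faster}. It solves the probability flow ODE on a grid of $T$ times. In each step it interpolates the score at $K$ nodes and corrects the positions of the nodes in $N$ rounds of successive refinement. The $K$ evaluations within a round are independent of one another, whereas the roughly $TN$ rounds must be carried out in order. We call $K$ the \emph{width} of the sampler and the total number of rounds its \emph{depth}.

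For fixed $K$, the guarantee of \citet{li2025faster} improves as $K$ increases. They ask whether $K$ may be allowed to grow, and they note that their method can be partly parallelized. These two remarks suggest the following question.
\begin{center}
\emph{If the width $K$ may be arbitrarily large, at what rate can it be exchanged for depth?}
\end{center}
We study this question for arbitrary randomized samplers, so that the answer does not depend on a particular interpolation rule.

\subsection{Parallel acceleration}

Previous work treats polynomial width. For data of bounded support, \citet{anari2025auto} attain depth $\widetilde O(\sqrt d)$ by speculative rejection sampling.\footnote{The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of the logarithms of $d$, of the inverse score error and of the inverse early-stopping time. It hides powers of $\log K$ only when $K$ is polynomial in $d$.} More recently, \citet{chen2026settling} and \citet{wang2026score} showed that $\widetilde O(\sqrt d)$ evaluations \emph{in total} suffice when the scores are accurate enough. This matches the query lower bound of \citet{xun2026query}. That lower bound rests on the need to search through many noise levels, which a wide sampler can do in one round.

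To our knowledge, the best lower bound on depth in this setting is $\Omega((d/\log d)^{1/3})$, due to \citet{kou2026lower}. They divide the coordinates into $n$ blocks that carry random codes of different rates, so that the blocks become decodable one after another. The noise level at which a block of length $b$ becomes decodable fluctuates by about $b^{-1/2}$. Keeping $n$ such levels apart requires $b\gtrsim n^2$, which limits the construction to $n\approx d^{1/3}$. This left open whether polynomial width could reduce the depth from $\sqrt d$ to $d^{1/3}$.

\subsection{Main contributions}

We prove that every sampler of width $K$ needs depth
$$\Omega\Bigg(\sqrt{\frac{d}{\log(d/\varepsilon)\,\log(Kd/\varepsilon)}}\Bigg)$$
when the score estimates and their Jacobians have root mean squared error $\varepsilon$ (Theorem~\ref{thm:lower}). We also give a sampler of depth $O(\sqrt{d/\log K})$ per unit of logarithmic noise range (Theorem~\ref{thm:upper}). The optimal depth is thus $\widetilde\Theta(\sqrt{d/\log K})$. For polynomial width the exponent is $1/2$, and a polynomial saving in depth requires a stretched-exponential number of nodes. The lower bound extends to masked diffusion (Corollary~\ref{cor:masked}).

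The main new idea is to let the blocks become decodable in a \emph{random} order. We use about $\sqrt d$ blocks of length about $\sqrt d$, so their decoding windows overlap heavily. A sampler can then find codewords in many blocks in a single round. We prevent it from combining them by imposing a random compatibility constraint on every pair of codewords. A newly found codeword can be compatible with those already present in the query, but two codewords found in the same round are compatible only by chance.

\subsection{Other related work}

Parallel Picard iteration for diffusion models was proposed by \citet{shih2023parallel}. Under Lipschitz assumptions on the score, its depth depends only polylogarithmically on $d$ \citep{chen2024accelerating,gupta2025faster}. We make no such assumption. Collocation with growing order is analyzed by \citet{gatmiry2026high} and \citet{wei2026higher}. In the discrete setting, \citet{anari2024counting} prove a depth lower bound of $\widetilde\Omega(d^{1/3})$ for exact conditional marginals, and \citet{chenwang2026} compare the query costs of several kinds of diffusion on random codes.

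Our proofs use several existing ideas. Hiding a random code behind errors on atypical inputs is due to \citet{xun2026query}, and blocks of graded rates appear in \citet{kou2026lower}. Our accuracy lemma is a multi-block form of the truncated second-moment proof of soft covering \citep{han1993approximation,cuff2013distributed}. Clique finding with few adaptive rounds was studied, under a different oracle, by \citet{feige2020finding}. Our sampler follows the speculative approach of \citet{debortoli2025accelerated}, \citet{hu2025exchangeable} and \citet{anari2025auto}. We combine it with a stopping rule and with the principle that a divergence $D$ can be bridged by about $e^{D}$ proposals \citep{chatterjee2018sample}.

\section{Preliminaries}

\paragraph{The forward process.}
Let $X_0\sim\Pdata$ and $Z\sim\mathcal N(0,I_d)$ be independent. For $\tau\in(0,1]$, let $q_\tau$ be the law of $\overline X_\tau=\sqrt{1-\tau}X_0+\sqrt\tau Z$, and let $s^\star_\tau=\nabla\log q_\tau$ be its score. The task is to sample from $q_{\tmin}$ for a given early-stopping time $\tmin\in(0,1/2]$. We write $L=\log(1/\tmin)$.

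\paragraph{Scores and posterior means.}
Set $t=(1-\tau)/\tau$ and $\lambda_\tau=\sqrt{1-\tau}/\tau$, so that $\lambda_\tau^2=t(1+t)$. Then $\lambda_\tau\overline X_\tau$ has the law of $Y_t=tX_0+W_t$, where $W$ is an independent Brownian motion. With $m^\star_t(y)=\E[X_0\mid Y_t=y]$, Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
s^\star_\tau(x)=\lambda_\tau m^\star_t(\lambda_\tau x)-x/\tau .
\end{equation}
For bounded $X_0$, the process $M_t=m_t^\star(Y_t)$ is a martingale and $Y_t-\int_0^tM_u\,\mathrm du$ is a Brownian motion, both in the filtration of $Y$; see, e.g., \citet{elalaoui2022}.

\paragraph{Samplers.}
A sampler of width $K$ and depth $R$ has access to score estimates $(s_\tau)$ and works in at most $R$ rounds. In each round it chooses at most $K$ pairs $(\tau,x)$, using its internal randomness and the replies from earlier rounds, and receives the values $s_\tau(x)$. In the lower bound it also receives the Jacobians $\nabla s_\tau(x)$. Computation between rounds is unrestricted.

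\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\TV$ for total-variation distance. The letters $c,C$ denote positive universal constants, and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

\section{Algorithm}\label{sec:algorithm}

This section describes the sampler behind our upper bound. It simulates a finely discretized reverse diffusion and advances by many steps in each round.

\paragraph{A reference chain.}
For a large constant $C_1$, let
$$T=\lceil C_1dL^2\rceil,\qquad \gamma=L/T,\qquad t_i=e^{i\gamma}-1,\qquad \Delta_i=t_{i+1}-t_i .$$
Put $m_0\equiv0$. For $i\ge1$, let $m_i$ be the estimate of $m^\star_{t_i}$ obtained by inserting $s_\tau$ into \eqref{eq:tweedie} at $\tau=e^{-i\gamma}$. The reference chain is
\begin{equation}\label{eq:chain}
y_0=0,\qquad y_{i+1}=y_i+\Delta_im_i(y_i)+\sqrt{\Delta_i}\,w_i,\qquad w_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).
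\end{equation}

\paragraph{Proposals with a frozen drift.}
Let $\beta=\frac14\log K$, $h=\sqrt{\beta/d}$ and $H=\lceil h/\gamma\rceil$. A round starts from an index $a$, a point $y_a$ and the most recently used drift $\mu$. Let $a'=\min\{a+H,T\}-1$. A \emph{proposal} is a path
$$y_{i+1}=y_i+\Delta_i\mu+\sqrt{\Delta_i}\,w_i,\qquad a\le i<a'.$$
It can be drawn without any score evaluation, so all its points can be queried at once.

\paragraph{Stopping and selection.}
Given the replies, put $v_i=m_i(y_i)-\mu$. Let $\sigma$ be the first $j\in[a,a']$ with $\sum_{i=a}^{j}\Delta_i\|v_i\|^2>\beta$, and let $\sigma=a'$ if there is none. For the path stopped at $\sigma$, the likelihood ratio of the reference chain to the proposal is
\begin{equation}\label{eq:LR}
\Lambda=\exp\Big(\sum\nolimits_{i=a}^{\sigma-1}\big(\sqrt{\Delta_i}\langle v_i,w_i\rangle-\tfrac12\Delta_i\|v_i\|^2\big)\Big).
\end{equation}
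Algorithm~\ref{alg} uses this ratio to select one stopped proposal. A larger width allows a larger budget $\beta$, and hence longer stretches of the chain per round.

\begin{algorithm}[t]
\caption{Stopped speculative sampling with width $K$ and depth $R$}\label{alg}
\DontPrintSemicolon
$a\leftarrow0$, $y_0\leftarrow0$, $\mu\leftarrow0$\;
\For{$r=1,\dots,R$}{
draw $\lfloor K^{3/4}\rfloor$ independent proposals and query all their points\;
accept each proposal independently with probability $\min\{1,\Lambda e^{-2\beta}\}$\;
\lIf{none is accepted}{\Return $0$}
keep the first accepted proposal up to its stopping index $\sigma$\;
draw $y_{\sigma+1}$ from \eqref{eq:chain} with fresh noise; set $\mu\leftarrow m_\sigma(y_\sigma)$ and $a\leftarrow\sigma+1$\;
\lIf{$a=T$}{\Return $y_T/\lambda_{\tmin}$}
}
\Return $0$\;
\end{algorithm}

\section{Main theory}

\subsection{Assumptions}

We assume bounded support and accurate estimates, and nothing else about the data.

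\begin{assumption}\label{as:data}
$\|X_0\|\le\sqrt d$ almost surely.
\end{assumption}

\begin{assumption}\label{as:score}
$\E_{x\sim q_\tau}\|s_\tau(x)-s^\star_\tau(x)\|^2\le\esc^2$ for every $\tau\in(0,1]$.
\end{assumption}

\begin{assumption}\label{as:jac}
Each $s_\tau$ is continuously differentiable, and $\E_{x\sim q_\tau}\|\nabla s_\tau(x)-\nabla s^\star_\tau(x)\|^2\le\ejac^2$ for every $\tau\in(0,1]$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:score} and~\ref{as:jac} are versions, uniform in time, of the assumptions of \citet{li2024sharp}. They measure errors under the forward marginals and so make sense for every sampler. \citet{li2025faster} instead measure the same two errors at the refinement iterates of their algorithm.
\end{remark}

\subsection{Lower and upper bounds}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$, all $K\ge1$, all $\varepsilon\in(0,1]$ and all $\tmin\in(0,1/2]$. Consider any sampler of width $K$ and depth
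\begin{equation}\label{eq:depth}
1\le R\le c\sqrt{\frac{d}{\log(d/\varepsilon)\,\log(Kd/\varepsilon)}} .
\end{equation}
Then there are a data distribution and score estimates satisfying Assumptions~\ref{as:data}--\ref{as:jac} with $\esc=\ejac=\varepsilon$ for which the output law $\widehat q$ obeys $\TV(\widehat q,q_{\tmin})\ge0.99$.
\end{theorem}

The upper bound does not need Assumption~\ref{as:jac}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:data} and~\ref{as:score} hold with $\esc^2\le c/\log T$, and that $(10^4T)^4\le K\le e^d$. Then Algorithm~\ref{alg} with
$$R=\Big\lceil CL\sqrt{d/\log K}\Big\rceil$$
has width at most $K$ and satisfies $\TV(\widehat q,q_{\tmin})\le0.01$.
\end{theorem}

To compare the two bounds, take $\varepsilon$ polynomially small in $d$ and $\tmin$ constant. They then differ by a factor $O(\sqrt{\log d})$ throughout the range of $K$ in Theorem~\ref{thm:upper}. Three consequences follow.
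\begin{itemize}
\item With polynomial width, the optimal depth lies between $c\sqrt d/\log d$ and $C\sqrt{d/\log d}$. In particular, HEROISM needs $TN\ge c\sqrt d/\log d$ for any polynomial number of nodes, however they are placed. Here the constants depend on the degrees of the polynomials.
\item For fixed $\delta\in(0,1/2)$, depth $d^{1/2-\delta}$ requires, and is attained with, width $\exp(\widetilde\Theta(d^{2\delta}))$.
\item Once $\varepsilon\le d^{-1/4}/\mathrm{polylog}(d)$, the sampler of \citet{chen2026settling} uses $\widetilde O(\sqrt d)$ evaluations in total. In this regime, polynomial width improves the worst-case depth of sequential sampling by at most logarithmic factors.
\end{itemize}

The core of the lower bound uses only that the noise acts independently and identically on the coordinates. We record one further case. In masked diffusion on $\{\pm1\}^d$, each coordinate is hidden independently with probability $\tau$. A query is a partly masked string, and the reply estimates the posterior mean of $X_0$.

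\begin{corollary}\label{cor:masked}
Let $d$ be sufficiently large. For every masked-diffusion sampler whose width and depth satisfy \eqref{eq:depth}, there are a law $\Pdata$ on $\{\pm1\}^d$ and estimates with mean squared error at most $\varepsilon^2$ at every $\tau\in[0,1]$ such that $\TV(\widehat q,\Pdata)\ge0.99$.
\end{corollary}

\section{Main analysis}

This section proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:masked}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}.

\subsection{Additional notation}

\paragraph{Parameters.}
For a large constant $C_\star$, set
$$\ell=\lceil C_\star\log(d/\varepsilon)\rceil,\qquad B=\ell+\log K,\qquad \kappa=B/\ell,\qquad n=\Big\lfloor\tfrac1{100}\sqrt{d/\kappa}\Big\rfloor,\qquad b=\lfloor d/n\rfloor .$$
Since $\sqrt{d/\kappa}=\ell\sqrt{d/(\ell B)}$, condition \eqref{eq:depth} with $c$ small enough gives
\begin{equation}\label{eq:fewrounds}
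14\ell R<n .
\end{equation}
Consequently $B\le\kappa n$. We also have $b\ge d/(2n)\ge\max\{5000\kappa n,\,50\sqrt d\}$.

We use $n$ blocks of $b$ coordinates. The remaining coordinates of the data are set to zero. Their scores are known exactly and play no role, so from now on we write $d$ for $nb$. This changes $d$ by at most a factor of two.

\paragraph{The random graph.}
A \emph{site} is a pair $v=(i,u)$ with $i\in[n]$ and $u\in\{\pm1\}^b$; we call $i$ its block. Let $G$ consist of the following independent Bernoulli variables.
\begin{itemize}
\item Each site of block $i$ has a vertex variable with mean $p_i=2^{-b}\exp(2B+40\kappa i)$.
\item Each pair of sites in different blocks has an edge variable with mean $e^{-\kappa}$.
\end{itemize}
Our choice of parameters ensures that
\begin{equation}\label{eq:sparse}
2^bp_i\le e^{42\kappa n}\le e^{b/100}.
\end{equation}
A set $\xi$ of sites in distinct blocks is a \emph{clique} if all its vertex and edge variables equal one. This event has probability
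$$\pc(\xi)=e^{-\kappa\binom{|\xi|}{2}}\prod\nolimits_{(i,u)\in\xi}p_i .$$
We identify a string $a=(a_1,\dots,a_n)\in\{\pm1\}^d$ with the set of sites $\{(i,a_i)\}_{i\le n}$. The hard data distribution $\nu_G$ is uniform on the strings that are cliques.

\paragraph{Posterior expectations.}
Let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be a law on strings that is a product over the blocks. Define
$$Z_\pi(f)=\sum_a\pi(a)f(a)\frac{\ind\{a\text{ is a clique}\}}{\pc(a)},\qquad \sE_\pi f=\frac{Z_\pi(f)}{Z_\pi(1)},$$
with the convention $0/0=0$. If $\pi$ is the posterior given some observation under the uniform prior, then $\sE_\pi$ is the posterior expectation given the same observation under the prior $\nu_G$. Let $N_G$ denote $Z_\pi(1)$ for uniform $\pi$. It is the number of strings that are cliques, divided by its mean.

\paragraph{Costs.}
The \emph{cost} of a site $v=(i,u)$ is $g_\pi(v)=\log(p_i/\pi_i(u))$. Since $\pi_i$ has total mass one, every block $i$ and every real $\theta$ satisfy
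\begin{equation}\label{eq:count}
p_i\cdot\#\{v\text{ in block }i:g_\pi(v)\le\theta\}\le e^{\theta}.
\end{equation}
We call numbers $g_1,\dots,g_n$ \emph{spread} if, for all $s\in\{0,\dots,n\}$ and all integers $l\ge\ell$,
$$\#\{i:\kappa(s-\ell)<g_i\le\kappa(s-\ell+l)\}\le l/2 .$$
Let $\mathcal U_\pi$ be the set of strings whose $n$ costs are not spread.

\subsection{Preliminary facts}

The first two lemmas are proved in Appendix~\ref{app:small}.

\begin{lemma}\label{lem:N}
$\E N_G=1$ and $\PP(N_G<1/2)\le8ne^{-2B}$.
\end{lemma}

The next lemma places no limit on how much the costs fluctuate. This is what allows us to use short blocks.

\begin{lemma}\label{lem:spread}
If $\zeta_1,\dots,\zeta_n$ are i.i.d.\ real random variables, then the numbers $40\kappa i+\zeta_i$ are spread with probability at least $1-6ne^{-\ell/2}$.
\end{lemma}

\begin{lemma}[\citealp{harris1960}]\label{lem:harris}
For finitely many independent Bernoulli variables, an increasing event $\mathcal A$ and a decreasing event $\mathcal D$ satisfy $\PP(\mathcal A\cap\mathcal D)\le\PP(\mathcal A)\PP(\mathcal D)$.
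\end{lemma}

\subsection{Main steps for proving Theorem~\ref{thm:lower}}

\paragraph{Step 1: estimating the posterior from a small part of the graph.}
A site $v$ \emph{extends} a clique $S$ if its block is not used by $S$ and $S\cup\{v\}$ is a clique. Fix an ordering of the sites. Given a product law $\pi$, \emph{peeling} starts from $S=\emptyset$ and repeats the following operation for as long as possible:
\begin{equation}\label{eq:peel}
\text{add to $S$ the first site $v$ that extends $S$ and has }g_\pi(v)\le\kappa|S|-B .
\end{equation}
For the final $S$, define the \emph{view}
\begin{equation}\label{eq:view}
\mathcal V(\pi)=S\cup\{v:\ v\text{ extends }S,\ g_\pi(v)\le\kappa|S|+5B\}.
\end{equation}
A view always comes with the values of the edge variables between its sites. Peeling \emph{restricted} to a set of sites means that \eqref{eq:peel} considers only the sites of that set.

Our key lemma shows that the view nearly determines the posterior. It is proved in Appendix~\ref{app:main}.

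\begin{lemma}\label{lem:main}
For every product law $\pi$ and every $f:\{\pm1\}^d\to[-1,1]$, there is a number $\hE_\pi f\in[-1,1]$, depending on $G$ only through $\mathcal V(\pi)$, such that
$$\E_G\big[Z_\pi(1)\,|\hE_\pi f-\sE_\pi f|\big]\le2\pi(\mathcal U_\pi)+16n^2e^{-B/2}.$$
\end{lemma}

\paragraph{Step 2: constructing the score estimates.}
Pass each coordinate of a random string $A$ independently through the same channel, and call the result $Y$. Let $\overline P$ be the law of $Y$ when $A$ is uniform, and let $\pi_y$ be the corresponding posterior. Let $P_G$ be the law of $Y$ when $A\sim\nu_G$. By Bayes' rule,
$$N_G\,\frac{\mathrm dP_G}{\mathrm d\overline P}(y)=Z_{\pi_y}(1).$$
Expressions multiplied by $N_G$ are read as zero when $N_G=0$.

Let $\pi'_y$ be a product law with $\frac12\pi_y\le\pi'_y\le2\pi_y$. Suppose that its $i$th factor is a function of the $i$th block of $y$, the same function for every $i$. For uniform $A$, the costs $g_{\pi'_Y}(i,A_i)$ then have the form required in Lemma~\ref{lem:spread}. Lemmas~\ref{lem:spread} and~\ref{lem:main} give
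\begin{align}
\E_G\Big[N_G\,\E_{Y\sim P_G}\big|\hE_{\pi'_Y}f-\sE_{\pi'_Y}f\big|\Big]
&\le2\,\E_{Y\sim\overline P}\big[2\pi'_Y(\mathcal U_{\pi'_Y})+16n^2e^{-B/2}\big]\notag\\
&\le8\,\PP(A\in\mathcal U_{\pi'_Y})+32n^2e^{-B/2}\le80n^2e^{-\ell/2},\label{eq:average}
\end{align}
where $A$ is uniform in the second line. Applying \eqref{eq:average} to first and second moments, and interpolating between nearby points, yields smooth estimates. The details are in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
For every $G$ one can define smooth estimates $(s_\tau)$ with the following two properties.
\begin{enumerate}
\item[(a)] The pair $(s_\tau(x),\nabla s_\tau(x))$ depends on $G$ only through the views of at most $d+1$ product laws, and these laws are determined by $(\tau,x)$.
\item[(b)] With probability at least $1/2$, we have $N_G>0$, and Assumptions~\ref{as:score} and~\ref{as:jac} hold for $\Pdata=\nu_G$ with $\esc=\ejac=\varepsilon$.
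\end{enumerate}
\end{lemma}

\paragraph{Step 3: bounding the progress made in one round.}
By Lemma~\ref{lem:smooth}(a), we may suppose that the sampler requests $K'=(d+1)K$ views per round. Fix its internal randomness, and run it in the following auxiliary experiment.

Let $\mathcal K_0=\emptyset$. In round $r$, answer each request by running peeling restricted to $\mathcal K_{r-1}$ and then applying \eqref{eq:view} without restriction. Let $\mathcal K_r$ be the union of $\mathcal K_{r-1}$ and all these answers. Reveal all edge variables within $\mathcal K_r$ as well. The restricted peelings of round $r$ are then determined by the history of the earlier rounds.

A given history of $r$ rounds occurs exactly when two conditions hold. First, the variables within $\mathcal K_r$ take their recorded values. Second, no site outside $\mathcal K_r$ qualifies for any of the sets \eqref{eq:view} formed so far. The second condition is decreasing in the variables that are not within $\mathcal K_r$. Lemma~\ref{lem:harris} therefore gives, for every set $F$ of such variables,
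\begin{equation}\label{eq:dom}
\PP(\text{all variables in $F$ equal }1\mid\text{history})\le\prod\nolimits_{e\in F}\PP(e=1).
\end{equation}

Condition on the first $r-1$ rounds. We bound the probabilities of two bad events.

\emph{(i) Some answer in round $r$ differs from the true view.} Let $S_0\subset S_1\subset\dots\subset S_s$, with $|S_j|=j$, be the restricted peeling for a request $\pi$. Unrestricted peeling produces the same sequence unless some $v\notin\mathcal K_{r-1}$ extends some $S_j$ and has $g_\pi(v)\le\kappa j-B$. Extending $S_j$ requires one vertex variable and $j$ edge variables, none of them within $\mathcal K_{r-1}$. By \eqref{eq:count} and \eqref{eq:dom}, for a given request, $j$ and block, this has probability at most $e^{\kappa j-B}e^{-\kappa j}=e^{-B}$. Hence (i) has probability at most $K'n(n+1)e^{-B}$.

\emph{(ii) The set $\mathcal K_r\setminus\mathcal K_{r-1}$ contains a clique of size $k=14\ell+1$.} Let $v_1,\dots,v_k$ be its sites. Each $v_j$ was returned for some request $\pi^{(j)}$, whose final set is $S^{(j)}\subseteq\mathcal K_{r-1}$. Thus $g_{\pi^{(j)}}(v_j)\le\kappa|S^{(j)}|+5B$, and the following variables all equal one: the vertex variables of the $v_j$, the edges from each $v_j$ to $S^{(j)}$, and the $\binom k2$ edges among the $v_j$. These variables are distinct, and none is within $\mathcal K_{r-1}$. Sum over the requests and the sites, using \eqref{eq:count} and \eqref{eq:dom}. Since $K'n\le e^B$ and $\kappa(k-1)/2=7B$, event (ii) has probability at most
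$$\big(K'ne^{5B}\big)^k\,e^{-\kappa\binom k2}\le e^{6Bk-7Bk}\le e^{-B}.$$

There are fewer than $n$ rounds, and $e^{B}\ge Kd^{C_\star}$. So with probability $1-o(1)$, neither event occurs in any round. In that case the auxiliary experiment coincides with the real run. Moreover, every clique in $\mathcal K_R$ has at most $14\ell R$ sites, which is fewer than $n$ by \eqref{eq:fewrounds}.

\paragraph{Step 4: examining the output.}
Run the forward process on the output from time $\tmin$ to time $1/2$, and multiply by $\sqrt2$. This cannot increase total variation, and it turns $q_{\tmin}$ into the law of $X_0+Z$. We count the added noise as internal randomness of the sampler.

Let $\mathcal S_G$ be the set of points $x=(x_1,\dots,x_n)$ for which some string $a$ is a clique and satisfies
$$\|x_i\|^2\le4b\quad\text{and}\quad\langle x_i,a_i\rangle\ge b/2\qquad\text{for all }i .$$
If $X_0\sim\nu_G$, Gaussian concentration gives $\PP(X_0+Z\in\mathcal S_G)\ge1-Cne^{-cb}=1-o(1)$.

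In the auxiliary experiment, the output $x$ is determined by the history. If $\|x_i\|^2\le4b$, then by Hoeffding's inequality at most $2^be^{-b/32}$ strings $u$ satisfy $\langle x_i,u\rangle\ge b/2$. By \eqref{eq:sparse} and \eqref{eq:dom}, the probability that some such site $(i,u)$ lies outside $\mathcal K_R$ and has vertex variable one is at most $ne^{b/100-b/32}=o(1)$. Outside this event, $x\in\mathcal S_G$ would force $\mathcal K_R$ to contain a clique of size $n$. By Step 3, the real output therefore lies in $\mathcal S_G$ with probability $o(1)$ over $G$ and the internal randomness.

\paragraph{Step 5: fixing the graph.}
By Markov's inequality, with probability $1-o(1)$ over $G$, the sampler reaches $\mathcal S_G$ with probability at most $0.001$. Some $G$ has both this property and the one in Lemma~\ref{lem:smooth}(b). For that $G$, the law $\nu_G$ satisfies Assumption~\ref{as:data}, and the set $\mathcal S_G$ shows that $\TV(\widehat q,q_{\tmin})\ge0.99$. \qed

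\paragraph{Proof of Corollary~\ref{cor:masked}.}
For the masking channel, $\pi_y$ is uniform on the strings consistent with $y$ and does not depend on $\tau$. Answer the query $y$ by applying $\hE_{\pi_y}$ to the coordinate functions, which uses one view. Let $\mathrm{err}_G(\tau)$ be the mean squared error. By \eqref{eq:average} with $\pi'_y=\pi_y$, we have $\E[N_G\,\mathrm{err}_G(\tau)]\le160dn^2e^{-\ell/2}$.

The squared error is at most $4d$, and the law of the masked string is $d$-Lipschitz in $\tau$ in total variation. A net of mesh $e^{-\ell/4}$ thus gives $\E[N_G\sup_\tau\mathrm{err}_G(\tau)]\le Cd^2e^{-\ell/4}$. By Lemma~\ref{lem:N} and Markov's inequality, with probability at least $1/2$ we have $N_G>0$ and $\sup_\tau\mathrm{err}_G(\tau)\le\varepsilon^2$. Steps 3--5 now apply after adding standard Gaussian noise to the output. \qed

\section{Discussion and future directions}

We have shown that a diffusion sampler with $K$ evaluations per round needs $\widetilde\Theta(\sqrt{d/\log K})$ rounds in the worst case. Additional nodes can raise the order of a solver, but they remove very few of its sequential rounds.

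Several questions remain. Our estimates are accurate under the forward marginals and may be inaccurate at atypical points, and the proof uses this freedom. We do not know the optimal depth when the scores are exact or uniformly accurate. Our two bounds also differ by logarithmic factors, which we have not tried to remove. Finally, the lower bound already holds at a constant early-stopping time, and it would be interesting to know whether the factor $L$ in Theorem~\ref{thm:upper} is necessary.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Fix $\pi$, and write $g=g_\pi$, $Z=Z_\pi$ and $\mathcal V=\mathcal V(\pi)$. All sums run over strings with $\pi(a)>0$.

\paragraph{Defining the estimate.}
For a string $a$, let $s(a)$ be the final size reached by peeling restricted to $a$ when $a$ is a clique. This number depends only on the costs of $a$. Put
$$\theta_s=\kappa s+5B,\qquad \xi(a)=\{v\in a:g(v)\le\theta_{s(a)}\},\qquad \rho_{i,s}=\pi_i\{u:g(i,u)>\theta_s\}.$$
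Call $a$ \emph{good} if $a\notin\mathcal U_\pi$ and $\rho_{i,s(a)}\ge e^{-B}$ for every block $i$ not used by $\xi(a)$. If the second requirement fails, then $g(i,a_i)>\theta_s$ for some pair $(i,s)$ with $\rho_{i,s}<e^{-B}$. Hence
\begin{equation}\label{eq:notgood}
\pi(\text{not good})\le\pi(\mathcal U_\pi)+n(n+1)e^{-B}.
\end{equation}

Our estimate checks only the cheap sites $\xi(a)$ of each string and averages over the rest of the graph:
$$\widehat Z(f)=\sum_{a\text{ good}}\pi(a)f(a)\,\ind\{\xi(a)\subseteq\mathcal V\}\frac{\ind\{\xi(a)\text{ is a clique}\}}{\pc(\xi(a))},\qquad \hE_\pi f=\frac{\widehat Z(f)}{\widehat Z(1)} .$$
Both quantities are determined by the view, and $|\hE_\pi f|\le1$. Therefore
\begin{equation}\label{eq:ratio}
Z(1)\,|\hE_\pi f-\sE_\pi f|\le|Z(f)-\widehat Z(f)|+|Z(1)-\widehat Z(1)| .
\end{equation}
We compare $Z$ and $\widehat Z$ through the intermediate sum
$$\widetilde Z(f)=\sum_{a\text{ good}}\pi(a)f(a)\,\ind\{\xi(a)\subseteq\mathcal V\}\frac{\ind\{a\text{ is a clique}\}}{\pc(a)} .$$

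\paragraph{The view contains the cheap sites.}
Condition on $a$ being a clique. Peeling restricted to $a$ then gives a deterministic sequence $S_0\subset\dots\subset S_{s(a)}$. Unrestricted peeling gives the same sequence unless some $v\notin a$ extends some $S_j$ and has $g(v)\le\kappa j-B$. The variables involving $v$ are unaffected by the conditioning. By \eqref{eq:count}, the exception has probability at most $n(n+1)e^{-B}$.

When the two sequences agree, each site of $\xi(a)$ either belongs to $S_{s(a)}$ or extends it at cost at most $\theta_{s(a)}$. So $\xi(a)\subseteq\mathcal V$. Together with \eqref{eq:notgood}, this yields
\begin{align}
\E|Z(f)-\widetilde Z(f)|&\le\pi(\text{not good})+\sum_a\pi(a)\,\PP\big(\xi(a)\not\subseteq\mathcal V\mid a\text{ is a clique}\big)\notag\\
&\le\pi(\mathcal U_\pi)+2n(n+1)e^{-B}.\label{eq:first}
\end{align}

\paragraph{The other sites are jointly expensive.}
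Let $a$ be good, let $s=s(a)$, and sort its costs as $g_{(1)}\le\dots\le g_{(n)}$. The $s$ sites selected by restricted peeling have cost at most $\kappa s-B=\kappa(s-\ell)$. All other sites of $a$ have larger cost, because peeling stopped.

Suppose that $g_{(j)}>\theta_s=\kappa(s+5\ell)$, and put $l=\lceil g_{(j)}/\kappa\rceil-(s-\ell)>6\ell$. The costs are spread, so $j\le s+l/2$. It follows that
$$g_{(j)}/\kappa>s-\ell+l-1\ge(j-1)+l/2-\ell>(j-1)+2\ell .$$
This applies to every $j>|\xi(a)|$. Summing, every set $J$ of blocks not used by $\xi(a)$ satisfies
\begin{equation}\label{eq:expensive}
\sum_{i\in J}g(i,a_i)\ge\kappa\Big(|\xi(a)|\,|J|+\binom{|J|}{2}\Big)+2B|J| .
\end{equation}

\paragraph{Averaging out the expensive sites.}
For $s\in\{0,\dots,n\}$ and a set of sites $\xi$, define
\begin{align*}
\mathcal T_{s,\xi}&=\{a\text{ good}:\ s(a)=s,\ \xi(a)=\xi\},\\
\mathcal P_{s,\xi}&=\big\{a:\ \{v\in a:g(v)\le\theta_s\}=\xi\big\}\supseteq\mathcal T_{s,\xi}.
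\end{align*}
For fixed $s$, the sets $\mathcal P_{s,\xi}$ are disjoint, and each is a product over the blocks. We have
$$\widetilde Z(f)-\widehat Z(f)=\sum_{s,\xi}\ind\{\xi\subseteq\mathcal V\}\frac{\ind\{\xi\text{ is a clique}\}}{\pc(\xi)}\,D_{s,\xi},\qquad D_{s,\xi}=\sum_{a\in\mathcal T_{s,\xi}}\pi(a)f(a)(I_a-1),$$
where $I_a=\ind\{a\text{ is a clique}\}\,\pc(\xi)/\pc(a)$. Take absolute values and then drop the indicator of $\xi\subseteq\mathcal V$. This gives
\begin{equation}\label{eq:sumD}
\E|\widetilde Z(f)-\widehat Z(f)|\le\sum_{s,\xi}\E\big[D_{s,\xi}^2\mid\xi\text{ is a clique}\big]^{1/2}.
\end{equation}

Fix $(s,\xi)$ with $\mathcal T_{s,\xi}\neq\emptyset$, and condition on $\xi$ being a clique. Each $I_a$ then has mean one. For $a,a'\in\mathcal T_{s,\xi}$, let $J$ be the set of blocks outside $\xi$ on which they agree. The variables shared by $a$ and $a'$ are exactly those within $a\cap a'$, so
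$$\mathrm{Cov}(I_a,I_{a'})=\frac{\pc(\xi)}{\pc(a\cap a')}-1 .$$
This vanishes if $J=\emptyset$. Otherwise it is nonnegative and at most
$$\exp\Big(\kappa|\xi||J|+\kappa\binom{|J|}{2}\Big)\prod_{i\in J}p_i^{-1}.$$
For fixed $a$ and $J$, the product structure of $\mathcal P_{s,\xi}$ and the goodness of $a$ give
$$\pi\{a'\in\mathcal P_{s,\xi}:a'_i=a_i\text{ for all }i\in J\}=\pi(\mathcal P_{s,\xi})\prod_{i\in J}\frac{\pi_i(a_i)}{\rho_{i,s}}\le\pi(\mathcal P_{s,\xi})\,e^{B|J|}\prod_{i\in J}\pi_i(a_i).$$
By \eqref{eq:expensive}, the product of the last two bounds is at most $\pi(\mathcal P_{s,\xi})e^{-B|J|}$. Summing over $a$ and over nonempty $J$, we obtain
$$\E\big[D_{s,\xi}^2\mid\xi\text{ is a clique}\big]\le\pi(\mathcal P_{s,\xi})^2\big((1+e^{-B})^n-1\big)\le2ne^{-B}\,\pi(\mathcal P_{s,\xi})^2 .$$

\paragraph{Conclusion.}
Since $\sum_{s,\xi}\pi(\mathcal P_{s,\xi})\le n+1$, the right side of \eqref{eq:sumD} is at most $(n+1)\sqrt{2n}\,e^{-B/2}$. Adding \eqref{eq:first} gives
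$$\E|Z(f)-\widehat Z(f)|\le\pi(\mathcal U_\pi)+8n^2e^{-B/2}.$$
The same bound holds for $f\equiv1$, and \eqref{eq:ratio} completes the proof. \qed

\section{Proofs of technical lemmas}

\subsection{Proofs of Lemmas~\ref{lem:N} and~\ref{lem:spread}}\label{app:small}

\paragraph{Proof of Lemma~\ref{lem:N}.}
The mean is one by definition. Group pairs of strings by the set $J$ of blocks on which they agree. Since $\sum_{i\in J}i\ge\binom{|J|}2$,
$$\mathrm{Var}(N_G)\le\sum_{J\ne\emptyset}e^{\kappa\binom{|J|}2}\prod_{i\in J}(2^bp_i)^{-1}\le\sum_{J\neq\emptyset}e^{-2B|J|}\le2ne^{-2B}.$$
Chebyshev's inequality gives the claim. \qed

\paragraph{Proof of Lemma~\ref{lem:spread}.}
Fix an interval of length $\kappa l$ with $l\ge\ell\ge40$, and let $U$ count the indices $i$ for which $40\kappa i+\zeta_i$ lies in it. The $\zeta_i$ have the same law, so $\E U$ is the expected number of $i$ for which $40\kappa i+\zeta_1$ lies in the interval. Hence $\E U\le l/40+1\le l/20$. The $\zeta_i$ are independent, so the Chernoff bound gives
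$$\PP(U\ge l/2)\le(e/10)^{l/2}\le e^{-l/2}.$$
Summing over $l\ge\ell$ and $0\le s\le n$ gives at most $3(n+1)e^{-\ell/2}\le6ne^{-\ell/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Put $D=d/\varepsilon$. The exponents written $O(1)$ below do not depend on $C_\star$.

All strings have the same norm. So for every $t$, the posterior given $Y_t=y$ under the uniform prior is $\pi_y(a)\propto e^{\langle a,y\rangle}$. When $N_G>0$, the posterior mean under $\nu_G$ is therefore a single function $m^\star(y)=\sE_{\pi_y}[a]$, independent of $t$. Its Jacobian is the posterior covariance. Its second partial derivatives are third central moments, which are at most $8$ in absolute value.

For a function $m$ specified below, we take $s_\tau(x)=\lambda_\tau m(\lambda_\tau x)-x/\tau$. By \eqref{eq:tweedie}, the two mean squared errors are then
\begin{equation}\label{eq:errors}
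\lambda_\tau^2\,\E\|(m-m^\star)(Y_t)\|^2\qquad\text{and}\qquad\lambda_\tau^4\,\E\|\nabla(m-m^\star)(Y_t)\|^2 .
\end{equation}

\paragraph{Extreme noise levels.}
For $t\notin[D^{-3},D^3]$, let $m=\tanh$, applied coordinatewise. This does not depend on $G$.

If $t<D^{-3}$, then $\lambda_\tau^2\le2D^{-3}$. The quantities in \eqref{eq:errors} are at most $4d\lambda_\tau^2$ and $d^2\lambda_\tau^4$, and both are below $\varepsilon^2$.

If $t>D^3$, the inequality $(1-\tanh u)^2\le2e^{-u}$ gives $\E\|\tanh Y_t-X_0\|^2\le2de^{-t/2}$. The posterior mean does at least as well, so
$$\E\,\mathrm{tr}\nabla m^\star(Y_t)=\E\|m^\star(Y_t)-X_0\|^2\le2de^{-t/2}.$$
Also $\|\nabla m^\star\|^2\le d\,\mathrm{tr}\nabla m^\star$ and $\|\nabla\tanh(Y_t)\|\le2\|\tanh Y_t-X_0\|$. Both quantities in \eqref{eq:errors} are thus at most $Ct^4d^2e^{-t/2}\le\varepsilon^2$.

\paragraph{Intermediate noise levels: construction.}
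Let $\eta=e^{-\ell/16}$. For $j=0,\dots,d$, let $z_j(y)$ be obtained by rounding every coordinate of $y$ to the nearest point of $\eta(\mathbb Z+\frac{j}{d+1})$. Choose a smooth $\phi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$, with $\phi(u)=1$ for $|u|\le\frac12-\frac1{2(d+1)}$, and with $|\phi'|\le4(d+1)$. Set
$$\chi_j(y)=\prod_{k=1}^d\phi\Big(\frac{(y-z_j(y))_k}{\eta}\Big),\qquad\omega_j=\frac{\chi_j}{\chi_0+\dots+\chi_d}.$$
The rounding boundaries of the $d+1$ grids are $\eta/(d+1)$ apart. So each coordinate of $y$ makes $\chi_j(y)<1$ for at most one $j$, and some $\chi_j(y)$ equals one. Hence the $\omega_j$ form a smooth partition of unity with $\sum_j\|\nabla\omega_j\|\le d^{O(1)}/\eta$.

Applying $\hE$ entrywise, put $\widetilde m(z)=\hE_{\pi_z}[a]$ and $\widetilde\Sigma(z)=\hE_{\pi_z}[aa^\top]-\widetilde m(z)\widetilde m(z)^\top$. For $t\in[D^{-3},D^3]$ we use
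$$m(y)=\sum_{j=0}^d\omega_j(y)\Big(\widetilde m(z_j(y))+\widetilde\Sigma(z_j(y))\,(y-z_j(y))\Big).$$
This function is smooth, because $\omega_j$ vanishes near the discontinuities of $z_j$. Its value and Jacobian at $y$ use only the views of the $d+1$ laws $\pi_{z_j(y)}$. This proves (a).

\paragraph{Intermediate noise levels: accuracy.}
Define
$$e(z)=\|\widetilde m(z)-m^\star(z)\|+\|\widetilde\Sigma(z)-\nabla m^\star(z)\|,\qquad F(y)=\Big(\sum\nolimits_je(z_j(y))\Big)^2\le d^{O(1)}.$$
By Taylor's theorem, the $j$th affine piece differs from $m^\star$ at $y$ by at most $e(z_j(y))+d^{O(1)}\eta^2$. Their Jacobians differ by at most $e(z_j(y))+d^{O(1)}\eta$. The product rule gives
\begin{equation}\label{eq:pointwise}
\|m-m^\star\|^2+\|\nabla(m-m^\star)\|^2\le d^{O(1)}\big(\eta^2+\eta^{-2}F\big).
\end{equation}

Since $\|y-z_j(y)\|_1\le d\eta/2\le1/4$, the laws $\pi_y$ and $\pi_{z_j(y)}$ are within a factor of two of each other. Rounding acts in the same way on every coordinate. So \eqref{eq:average} applies with $\pi'_y=\pi_{z_j(y)}$. Summing it over $j$ and over the entries of $a$ and $aa^\top$ shows that, for every $t$,
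$$\E_G\big[N_G\,\E F(Y_t)\big]\le d^{O(1)}e^{-\ell/2}.$$

For $t,t'\in[D^{-3},D^3]$ and every string $a$, Pinsker's inequality gives
$$\TV\big(\mathcal N(ta,tI_d),\mathcal N(t'a,t'I_d)\big)\le D^{O(1)}|t-t'| .$$
Taking a net of mesh $e^{-\ell/4}$ in this interval and using $\E N_G=1$, we get
$$\E_G\Big[N_G\sup_{D^{-3}\le t\le D^3}\E F(Y_t)\Big]\le D^{O(1)}e^{-\ell/4}.$$
By Lemma~\ref{lem:N} and Markov's inequality, with probability at least $1/2$ we have both $N_G\ge1/2$ and $\sup_t\E F(Y_t)\le D^{O(1)}e^{-\ell/4}$. By \eqref{eq:pointwise}, the quantities in \eqref{eq:errors} are then at most $D^{O(1)}e^{-\ell/8}$. This is below $\varepsilon^2$ once $C_\star$ is large enough, which proves (b). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each proposal has at most $T\le K^{1/4}$ points, so the width is at most $K$. The hypotheses also give $\gamma\le h\le1/2$ and $e^\beta\ge10^4T$. Let $P$ be the law of the reference chain \eqref{eq:chain}, and let $P^\star$ be the law of $(Y_{t_i})_{0\le i\le T}$.

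\paragraph{The algorithm simulates the reference chain.}
The index $\sigma$ is a bounded stopping time, and $\sum_{i=a}^{\sigma-1}\Delta_i\|v_i\|^2\le\beta$. By \eqref{eq:LR}, $\Lambda^2$ is at most $e^\beta$ times the likelihood ratio obtained by replacing each $v_i$ with $2v_i$. Under the proposal law we therefore have $\E\Lambda=1$ and $\E\Lambda^2\le e^\beta$, and so
$$\E(\Lambda-e^{2\beta})_+\le e^{-2\beta}\,\E\Lambda^2\le e^{-\beta}.$$
An accepted path has density proportional to $\min\{\Lambda,e^{2\beta}\}$ with respect to the stopped proposal. Its law is thus within $e^{-\beta}$ in total variation of the stopped reference chain. Each proposal is accepted with probability at least $e^{-2\beta}/2$, so all are rejected with probability at most $\exp(-e^\beta/4)\le e^{-\beta}$.

Every round advances by at least one index. By the strong Markov property, the algorithm without the cap $R$ produces a path whose law is within $2Te^{-\beta}\le2\cdot10^{-4}$ of $P$.

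\paragraph{The reference chain is accurate.}
This part follows the usual argument based on Girsanov's theorem; see \citet{benton2024nearly}. Put
$$D_i=\E\|M_{t_{i+1}}-M_{t_i}\|^2,\qquad E_i=\E\|m_i(Y_{t_i})-M_{t_i}\|^2,\qquad\mathcal E=\sum_{i<T}e^{i\gamma}(D_i+E_i).$$
Comparison with the estimator $Y_t/(1+t)$ gives $u_i:=\E\|X_0-M_{t_i}\|^2\le de^{-i\gamma}$. Since $D_i=u_i-u_{i+1}$, summation by parts yields $\sum_{i<T}e^{i\gamma}D_i\le d(1+L)$.

We have $E_0\le d$. For $i\ge1$, \eqref{eq:tweedie} and Assumption~\ref{as:score} give $e^{i\gamma}E_i\le\esc^2/t_i\le\esc^2/(i\gamma)$. For $C_1$ large and $c$ small, it follows that
\begin{equation}\label{eq:budget}
\gamma\mathcal E\le\gamma d(2+L)+\esc^2(1+\log T)\le10^{-6},\qquad\text{and hence}\qquad\mathcal E\le CdL .
\end{equation}
Apply Girsanov's theorem on each interval $[t_i,t_{i+1}]$. By orthogonality of martingale increments and $\Delta_i\le2\gamma e^{i\gamma}$,
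$$\mathsf{KL}(P^\star\,\|\,P)\le\frac12\sum_{i<T}\int_{t_i}^{t_{i+1}}\E\|M_t-m_i(Y_{t_i})\|^2\,\mathrm dt\le\frac12\sum_{i<T}\Delta_i(D_i+E_i)\le\gamma\mathcal E .$$
Pinsker's inequality now gives $\TV(P^\star,P)\le10^{-3}$.

\paragraph{Counting the rounds.}
The stopping rule divides any path into rounds in a deterministic way, so we may count the rounds under $P^\star$. Call a round \emph{interrupted} if it ends by exceeding the budget $\beta$. Every other round, except possibly the last, covers $H$ indices. There are at most $L/h+1$ rounds of that kind.

In the round that contains the index $i$, the frozen drift is $m_j(Y_{t_j})$ for some $j$ in the window $\mathcal W_i=\{(i-H)_+,\dots,i\}$. The number $R_{\mathrm{int}}$ of interrupted rounds therefore satisfies
$$\beta R_{\mathrm{int}}\le\sum_{i<T}\Delta_i\max_{j\in\mathcal W_i}\|m_i(Y_{t_i})-m_j(Y_{t_j})\|^2 .$$
By the triangle inequality and Doob's $L^2$ inequality, the maximum has expectation at most $C\sum_{j\in\mathcal W_i}(D_j+E_j)$. Moreover $(H+1)\gamma\le3h$, so $\sum_{i=j}^{j+H}\Delta_i\le Che^{j\gamma}$. Exchanging the sums and using \eqref{eq:budget}, we find
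$$\E R_{\mathrm{int}}\le Ch\mathcal E/\beta\le ChdL/\beta .$$
Since $h=\sqrt{\beta/d}$, the expected total number of rounds under $P^\star$ is at most $CL\sqrt{d/\beta}$. If the constant in the definition of $R$ is large enough, Markov's inequality shows that more than $R$ rounds are needed with probability at most $10^{-3}$.

Under $P^\star$, the point $Y_{t_T}/\lambda_{\tmin}$ has law $q_{\tmin}$. Adding the three errors gives
$$\TV(\widehat q,q_{\tmin})\le2\cdot10^{-4}+10^{-3}+10^{-3}<0.01 .$$
This completes the proof. \qed

\end{document}
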